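# Quantum Monte Carlo Tree Search with Bounded Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms evaluate a game tree with $L$ leaves in $O(\sqrt L)$ queries, but they keep one quantum state alive throughout. This paper studies how much of that speedup survives when the whole state must be measured after at most $q$ queries. For complete alternating $b$-ary trees with Bernoulli leaves that can be queried in superposition, we determine the worst-case query complexity of finding an $\epsilon$-optimal move at constant confidence. The result covers all $b$, $L$ and $q$ and all $\epsilon\le1/4$, up to polylogarithmic factors. On the complete binary tree with deterministic leaves, deciding the winner costs $\widetilde\Theta(L^{0.753\ldots}/q^{0.507\ldots})$ queries for $q\le\sqrt L$. This interpolates between the classical and quantum optima. For deterministic leaves and $q\le\sqrt L$, we also show that every tree requires $\Omega(\sqrt L\,(L/q^2)^c)$ queries, for an absolute $c>0$, and that trees of depth $o(\log L)$ have complexity $L^{1\pm o(1)}/q$. Both results extend to stochastic leaves with known margins. The lower bounds come from showing that a quantum algorithm with bounded coherence behaves, on any two large subtrees, almost like a classical decision tree.

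## 1. Introduction

Monte Carlo tree search (MCTS) chooses a move in a two-player game from noisy evaluations of the leaves of a game tree. Hu, Hu and Zhou (2026) give a quantum algorithm for the fixed-confidence formulation of Kaufmann and Koolen (2017). It follows a *lazy-measurement* principle, postponing measurement so that quantum mean estimation can work. They list circuit depth as a direction for future analysis. Hardware limits how long measurement can be postponed, which leads to the question:

*How much quantum speedup remains in tree search if the state must be measured after every $q$ queries?*

The two extremes are understood. On the complete binary tree with deterministic leaves, randomized pruning uses $\Theta(L^{0.753\ldots})$ queries, and this is classically optimal (Saks and Wigderson 1986, Santha 1995). An unrestricted quantum algorithm uses $\Theta(\sqrt L)$. Between them lies a natural strategy: prune classically near the root, and give each subtree of about $q^2$ leaves to the quantum computer. We prove that this strategy is optimal on complete trees, up to polylogarithmic factors. There are three obstacles.

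- **Short quantum runs cannot be simulated classically.** Even one-query runs give polynomial speedups for some total Boolean functions (Sun and Zheng 2019).
- **The standard lower bounds are too weak.** The adversary method applies to unrestricted algorithms and stops at $\sqrt L$. The block sensitivity of the complete binary tree is also only $O(\sqrt L)$.
- **Constant factors compound.** The exponent $0.753\ldots$ depends on the exact chance that a search tries a wrong move first. Losing a constant factor at each level would change it.

Our main contributions are as follows.

- For complete alternating $b$-ary trees, we determine the tradeoff among tree size, precision and coherence, up to polylogarithmic factors (Theorem 1). When $q\le1/\epsilon$, the dependence on tree size is the classical one, even with superposition access to the leaves.
- For every tree with known leaf margins, we show that deciding the winner at the unrestricted quantum cost requires coherence of the same order as that cost. Polynomially less coherence forces polynomially more queries (Theorem 2).
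- For the same problem on trees of bounded depth and any shape, we give margin-dependent bounds that match up to a logarithmic factor (Theorem 3).

Our work relates to two strands of literature.

**Game-Tree Evaluation.** Randomized pruning was analyzed by Snir (1985) and by Saks and Wigderson (1986). Heiman and Wigderson (1991) proved that every read-once formula needs $\Omega(L^{0.51})$ expected queries for zero-error classical evaluation. Theorem 2 is a counterpart for bounded coherence. The quantum $\sqrt L$ bound comes from Farhi et al. (2008), Ambainis et al. (2010) and Reichardt (2011), and it is optimal for every tree (Barnum and Saks 2004). Cleve et al. (2008) treat ordered leaf values, and Raat et al. (2026) treat chance nodes. None of these quantum results limits coherence.

**Hybrid Query Algorithms.** Our model is that of Sun and Zheng (2019). They prove a lower bound in terms of block sensitivity and show that unstructured search costs $\Theta(L/q+\sqrt L)$. Giurgica-Tiron et al. (2022) give low-depth amplitude estimation algorithms. Ambainis, Gilyén and Kokainis (2026) prove tight hybrid bounds for basic problems, amplitude estimation among them. We claim no novelty for trees of depth at most two. For trees of growing depth, we know of no earlier tight tradeoff.

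## 2. Tree Search with Bounded Coherence

### 2.1 Preliminaries

A game tree $\mathcal T$ has MAX and MIN internal nodes and a set $\mathcal L$ of $L$ leaves. Leaf $\ell$ has an unknown mean $\mu_\ell=\sin^2\theta_\ell$, where $\theta_\ell\in[0,\pi/2]$. The value $V_v$ and the angle $\theta_v$ of a node are obtained by the MAX–MIN recursion. Thus $V_v=\sin^2\theta_v$, and values differ by no more than the corresponding angles.

When the leaves carry bits, MAX is OR and MIN is AND. A child *cuts* its parent if it has bit 1 under MAX or bit 0 under MIN. Otherwise it *passes*.

**Definition 1 (Oracle).** Each leaf has a one-qubit unitary $U_\ell$ with $U_\ell|0\rangle=\cos\theta_\ell|0\rangle+\sin\theta_\ell|1\rangle$. A query applies
$$U=|\bot\rangle\langle\bot|\otimes I+\sum_{\ell\in\mathcal L}|\ell\rangle\langle\ell|\otimes U_\ell$$
or its inverse. The first register is the *index register*.

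The index may be in superposition. Our lower bounds therefore also apply to the leaf-by-leaf oracle of Hu, Hu and Zhou (2026).

**Definition 2 (Bounded coherence).** A *run* starts in a fixed state, makes at most $q$ queries separated by arbitrary input-independent unitaries, and ends with a measurement. Only the classical outcome survives. A *$q$-coherent algorithm* is a classical randomized procedure that chooses runs adaptively. Its cost is the worst-case expected total number of queries.

Measurements inside a run can be deferred to its end. Classical sampling is allowed for every $q\ge1$.

### 2.2 Problem Formulation

We consider two tasks.

In *move identification*, the root is a MAX node. The algorithm must return a root move whose value is within $\epsilon$ of the optimum, with probability at least $1-\delta$. Let $Q^{\rm move}_q$ be the least cost of a $q$-coherent algorithm for this task.

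In the *win–loss problem*, each leaf has a known margin $\gamma_\ell\in(0,\pi/4]$, and $|\theta_\ell-\pi/4|\ge\gamma_\ell$ is promised. The algorithm must decide whether the root value exceeds $1/2$, with error at most $1/3$. Let $Q_q$ be the least cost. Define the *mass* of a subtree and of the whole tree by
$$m(v)=\sum_{\ell\text{ below }v}\gamma_\ell^{-2},\qquad H=\sum_{\ell\in\mathcal L}\gamma_\ell^{-2}.$$

Taking every $\gamma_\ell=\pi/4$ gives deterministic leaves and $H=\Theta(L)$. Two of our queries then simulate a standard bit query, so the results also hold in the usual Boolean query model.

All implicit constants below are absolute.

## 3. Algorithm and Query Complexity Analysis

### 3.1 Algorithm Design

The algorithm uses two threshold tests. The first handles a whole subtree in one run and tolerates leaves arbitrarily close to the threshold.

**Lemma 1.** Fix $t\in[0,\pi/2]$ and a tree with margins $\gamma_\ell$ and mass $m$. Call an instance *high* if the tree evaluates to 1 on the bits $\mathbf 1\{\theta_\ell\ge t+\gamma_\ell\}$. Call it *low* if the tree evaluates to 0 on the bits $\mathbf 1\{\theta_\ell>t-\gamma_\ell\}$. One run with at most $18\sqrt m$ queries distinguishes high from low instances with error at most $1/3$.

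The second is a standard low-depth phase test for a leaf that is too hard for one run.

**Lemma 2.** Let $t\in[0,\pi/2]$, $\rho\in(0,\pi/4]$ and $\eta\in(0,1/2)$. A $q$-coherent algorithm distinguishes $\theta_\ell\ge t+\rho$ from $\theta_\ell\le t-\rho$ with error $\eta$ and cost
$$O\left(\Big(\frac1{q\rho^2}+\frac1\rho\Big)\log\frac1{\rho\eta}\right).$$

For a complete $b$-ary tree, we combine these tests with randomized pruning.

**Algorithm 1: Threshold test with parameters $(t,\rho,\eta)$.**

1. Give every leaf margin $\rho$, and set $n_0=(q\rho/18)^2$.
2. Form *blocks*. If $n_0<1$, each leaf is a block. If $n_0\ge L$, the whole tree is one block. Otherwise choose $j$ with $b^j\le n_0<b^{j+1}$ and set $g=\lfloor n_0/b^j\rfloor$. Split the children of each node of height $j+1$ into $\lceil b/g\rceil$ blocks of at most $g$ siblings, combined by their parent's gate.
3. Starting at the root, examine the children of each node in uniformly random order. Stop examining a node at its first cutting child.
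4. When a block is reached, test it with error $\eta/L$. Use Lemma 2 if $n_0<1$, and a majority of runs of Lemma 1 otherwise.

Move identification follows by two binary searches, described in Appendix A.3.

### 3.2 Query Complexity Analysis

Let
$$\lambda=\frac{b-1+\sqrt{b^2+14b+1}}4,\qquad \omega=\log_b\lambda\in(1/2,1).$$
This is the classical Saks–Wigderson exponent. Define
$$
\Psi(\epsilon)=
\begin{cases}
\dfrac{L^{\omega}}{q\epsilon^2}, & q\le 1/\epsilon,\\[2ex]
q\left(\dfrac{L}{q^2\epsilon^2}\right)^{\omega}, & 1/\epsilon\le q\le\sqrt L/\epsilon,\\[2ex]
\dfrac{\sqrt L}{\epsilon}, & q\ge\sqrt L/\epsilon.
\end{cases}
$$

**Theorem 1 (Complete trees).** Let $\mathcal T$ be the complete $b$-ary tree of depth $d\ge1$ with alternating levels and a MAX root, where $b\ge2$ and $L=b^d$. For all $q\ge1$, $\epsilon\in(0,1/4]$ and $\delta\in(0,1/6]$,
$$\Omega\big(\Psi(\epsilon)/d^4\big)\le Q_q^{\rm move}\le\Psi(\epsilon)\,\operatorname{polylog}(L/\epsilon)\,\log(1/\delta).$$
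For the win–loss problem with a common margin $\gamma$,
$$\Omega\big(\Psi(\gamma)/d^4\big)\le Q_q\le O\big(\Psi(\gamma)\log(L/\gamma)\big).$$

The three regimes describe how coherence is best spent. Up to $q=1/\epsilon$, it sharpens the estimates of individual leaves and gives a speedup of $q$. Beyond that point it is spent on subtrees, and the further gain is only $(q\epsilon)^{2\omega-1}$. For $b=2$ and deterministic leaves,
$$Q_q=\widetilde\Theta\big(L^{0.753\ldots}/q^{0.507\ldots}\big),\qquad 1\le q\le\sqrt L.$$

The next theorem shows that no tree shape avoids the need for long coherence.

**Theorem 2 (Every tree).** There is an absolute $c>0$ such that, for every tree, all margins and all $1\le q\le\sqrt H$,
$$Q_q\ge c\,\sqrt H\,(H/q^2)^c.$$
For $q\ge18\sqrt H$, we have $Q_q=\Theta(\sqrt H)$.

For shallow trees, the speedup from coherence $q$ is essentially $q$.

**Theorem 3 (Shallow trees).** For every tree of depth $d\ge1$, all margins and all $1\le q\le\sqrt H$,
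$$\Omega\left(\frac{H}{2^d d^5\,q}\right)\le Q_q\le O\left(\frac{dH}{q}\log(2H)\right).$$

**Technical Novelty.** For the analysis, we accompany each run with an independent copy that is interrupted before a random query. Measuring the copy's index register produces a *probe*. Probes form a classical record of where the algorithm spends its queries, at a rate of one probe per $q$ queries.

A subtree of mass much larger than $q^2$ is probed long before the algorithm learns anything substantial about it. Hence, of two such subtrees, the one probed first is almost independent of their values. This is the one property of decision trees that the classical pruning lower bound needs. Its error can be made $O(1/d)$, which preserves the exponent.

Measuring a random query goes back to Bennett et al. (1997). Our information bound is an adversary argument (Ambainis 2002, Barnum and Saks 2004). The recursion that hides one bit in a subtree follows Saks and Wigderson (1986), Jayram et al. (2003) and Magniez et al. (2016). A second recursion adapts the sabotage complexity of Ben-David and Kothari (2018). The new step is the approximate decision-tree property that connects these ideas (Lemmas 5 and 6).

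## 4. Conclusion and Limitations

On complete game trees, classical pruning above quantum subtree tests is an optimal use of bounded coherence, up to polylogarithmic factors. On every tree, the full quantum speedup requires coherence proportional to the whole computation.

For deep irregular trees, Theorem 2 does not identify the exact exponent. The bounds are worst-case bounds over the stated instance classes, and the lower bounds do not track the growth of the cost as $\delta\to0$. We count queries rather than gates. We also assume that no quantum memory survives between runs.

## Appendix A. Query Complexity Upper Bounds

### A.1 Proof of Lemma 1

The construction combines the usual formula witnesses with a form of the purifier of Belovs and Jeffery (2025). The final conversion to an algorithm is due to Belovs and Yolcu (2023).

**One leaf.** Let $Z=\operatorname{diag}(1,-1)$. The operator $O_\theta=U_\ell ZU_\ell^\dagger Z$ costs two queries and is the real rotation by $2\theta$. It has eigenvalues $e^{\pm2i\theta}$ in a basis independent of $\theta$. Put
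$$\xi(\theta)=\tan(\theta-\pi/4),\qquad h(\theta)=e^{i\theta}\cos(\theta-\pi/4).$$
Then $|h|^2\ge1/2$, $d\xi/d\theta\ge1$, and
$$1-e^{2i(\theta'-\theta)}=2i\,\overline{h(\theta)}\,h(\theta')\,\big(\xi(\theta)-\xi(\theta')\big).\tag{1}$$

For $|\theta-t|\ge\gamma_\ell$, let $e_\theta(s)=\exp(-s|\xi(\theta)-\xi(t)|)$, viewed in $L^2(0,\infty)$. In the eigenbasis of $O_\theta$, define
$$\chi_\theta=\frac12\left(\frac{a_+}{h(\theta)},\ \frac{a_-}{\overline{h(\theta)}}\right)\otimes e_\theta,$$
where $(a_+,a_-)=(1,1)$ if $\theta>t$ and $(a_+,a_-)=(-i,i)$ if $\theta<t$.

For $\theta>t>\theta'$ we have $\langle e_\theta,e_{\theta'}\rangle=1/(\xi(\theta)-\xi(\theta'))$. For two angles on the same side of $t$, the contributions of the two eigencomponents cancel. Equation (1) and its conjugate therefore give
$$\langle\chi_\theta,\chi_{\theta'}\rangle-\langle O_\theta\chi_\theta,O_{\theta'}\chi_{\theta'}\rangle=\mathbf 1\{\theta,\theta'\text{ lie on opposite sides of }t\}.\tag{2}$$
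Also $\|\chi_\theta\|^2\le\|e_\theta\|^2\le1/(2\gamma_\ell)$.

**The tree.** Give the edge from $v$ to a child $w$ the weight $m(w)/m(v)$. Let $p_\ell^\vee$ and $p_\ell^\wedge$ be the products of the weights on the path to $\ell$ over edges leaving MAX and MIN nodes, respectively. Then $p_\ell^\vee p_\ell^\wedge=\gamma_\ell^{-2}/m$.

A high instance has a proof that selects one child at MAX nodes and all children at MIN nodes. Its leaves satisfy $\theta_\ell\ge t+\gamma_\ell$, and their weights $p_\ell^\wedge$ sum to 1. A low instance has a dual proof, whose weights $p_\ell^\vee$ sum to 1. A proof and a dual proof share exactly one leaf.

For each instance, fix such a proof and take the direct sum over its leaves
$$\phi=\bigoplus_\ell\big(p_\ell^\wedge/p_\ell^\vee\big)^{\pm1/4}\chi_{\theta_\ell},$$
with the plus sign for high instances and the minus sign for low ones. Then $\|\phi\|^2\le\sqrt m/2$. Let $O=\bigoplus_\ell O_{\theta_\ell}$, and let $a\in\{|{\rm high}\rangle,|{\rm low}\rangle\}$ be the answer. For any two instances, (2) gives
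$$1+\langle O\phi,O'\phi'\rangle=\langle a,a'\rangle+\langle\phi,\phi'\rangle.$$
Hence, after enlarging the work space if necessary, one input-independent unitary $W$ maps $|0\rangle\oplus O\phi$ to $a\oplus\phi$ on all instances.

**The run.** Consider the vector $n^{-1/2}\big(\sum_{i=1}^n|i\rangle|0\rangle\oplus\phi\big)$. In round $i$, apply $O$ to the second summand, and then apply $W$ to slot $i$ together with that summand. After $n$ rounds the vector is $n^{-1/2}\big(\sum_i|i\rangle a\oplus\phi\big)$.

The actual run starts without $\phi$. Its final state is therefore within $2\|\phi\|/\sqrt n$ of $n^{-1/2}\sum_i|i\rangle a$. Taking $n=\lceil8\sqrt m\rceil$ gives error at most $1/4$ with $2n\le18\sqrt m$ queries. Since the instances form a compact set, the work space can be truncated to finite dimension with arbitrarily small extra error. ∎

### A.2 Proof of Lemma 2

Write $\Delta=\theta_\ell-t$. Direct samples first estimate $\theta_\ell$ to within $1/4$. If the estimate is more than $1/2$ from $t$, answer accordingly. Otherwise $|\Delta|\le\pi/4$.

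For odd $k$, the state $O_{\theta_\ell}^{(k-1)/2}U_\ell|0\rangle$ has angle $k\theta_\ell$ and costs $k$ queries. Rotating it by $\pi/4-kt$ and measuring gives outcome 1 with probability $(1+\sin2k\Delta)/2$.

Use $k=1,3,9,\ldots$, up to the largest power of three not exceeding $\min\{q,1/\rho\}$, and maintain $k|\Delta|\le\pi/4$. At each stage before the last, estimate $\sin2k\Delta$ to within $1/8$. If the estimate exceeds $1/4$ in absolute value, return its sign. Otherwise $2k|\Delta|\le\pi/6$, so the invariant holds for $3k$.

At the last stage $|\sin2k\Delta|\ge k\rho$, so $O((k\rho)^{-2})$ runs determine the sign with constant confidence. Repeating each stage $O(\log(1/(\rho\eta)))$ times and summing the costs proves the lemma. ∎

### A.3 Upper Bounds in Theorem 1

**Pruning.** Consider a node $h$ levels above a fixed level. Let $A_h$ bound the expected number of nodes examined on that level when all children of the node pass. Let $B_h$ be the corresponding bound when some child cuts.

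By alternation, a child cuts exactly when all of its own children pass. A random order examines at most $(b-1)/2$ passing children on average before a cutting one. Thus we may take
$$A_h=bB_{h-1},\qquad B_h=A_{h-1}+\tfrac{b-1}2B_{h-1},\qquad A_0=B_0=1.\tag{3}$$
This recursion has eigenvalue $\lambda$ with eigenvector $(b/\lambda,1)$, and $1\le b/\lambda\le2$. Hence $A_h,B_h=\Theta(\lambda^h)$.

**The threshold test.** Imagine that the outcomes of all block tests are drawn in advance. With probability at least $1-\eta$, every block with angle at least $t+\rho$ receives bit 1, and every block with angle at most $t-\rho$ receives bit 0. By monotonicity, Algorithm 1 then answers correctly whenever the root angle is at least $\rho$ from $t$. The bound (3) holds for every assignment of block bits.

If $1\le n_0<L$, each run has at most $q$ queries. Since $(b/g)^{1-\omega}\le b/\lambda\le2$, the expected number of tested blocks is
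$$O\big((b/g)\lambda^{d-j-1}\big)=O\big((L/n_0)^\omega\big).$$
If $n_0<1$, the expected number of tested leaves is $O(L^\omega)$. If $n_0\ge L$, each run costs $O(\sqrt L/\rho)$. In all cases the expected cost is
$$O\big(\Psi(\rho)\log(L/(\rho\eta))\big).$$
Taking $t=\pi/4$ and $\rho=\gamma$ solves the win–loss problem.

**Move identification.** Set $\rho=\epsilon/(3+2\lceil\log_2b\rceil)$. Maintain an interval containing the root angle. A test at its midpoint reduces its length to at most half the old length plus $\rho$. After $O(\log(1/\rho))$ tests, its lower endpoint $a$ is within $3\rho$ of the root angle.

Now maintain a set of root moves that contains a move of angle at least $a$. Test half of the set at threshold $a-\rho$, replacing all excluded leaves by leaves of angle zero. If the answer is 1, keep that half and decrease $a$ by $2\rho$. Otherwise keep the other half. If the threshold would be negative, every move is already $\epsilon$-optimal.

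After $\lceil\log_2b\rceil$ rounds, the remaining move is $\epsilon$-optimal. Divide the failure probability $\delta$ among the tests. Since $\rho^2\Psi(\rho)$ is nondecreasing in $\rho$, we have $\Psi(\rho)\le(\epsilon/\rho)^2\Psi(\epsilon)$, and the stated bound follows. ∎

## Appendix B. Query Complexity Lower Bounds

### B.1 Hard Instances

Use only the angles $\theta_\ell=\pi/4\pm\gamma_\ell$, with $U_\ell$ the real rotation by $\theta_\ell$. An instance is then a bit string $x$. The two possible unitaries at leaf $\ell$ are at distance at most $2\gamma_\ell$.

A *skeleton* is obtained from $\mathcal T$ in two steps. First, we may delete subtrees by fixing them to pass, suppress nodes with one child, and regroup gates of the same type. Second, we partition the remaining leaves into subtrees called *blocks*, which become the leaves of the skeleton. The *price* of a block $u$ is
$$c_u=\begin{cases}\max\{\gamma_\ell^{-1},\ \gamma_\ell^{-2}/q\},&u\text{ is a single leaf }\ell,\\ \sqrt{m(u)},&\text{otherwise}.\end{cases}$$

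**Lemma 3.** For a block of mass $m$, there are distributions $\nu^1$ and $\nu^0$ on inputs of value 1 and 0, and a coupling $\Gamma$ of them, with the following property. Every pair $(x,y)$ in the support of $\Gamma$ differs in exactly one leaf $\ell$, and
$$\gamma_\ell\,\Gamma(x,y)=\sqrt{\nu^1(x)\nu^0(y)/m}.$$

*Proof.* For one leaf this is immediate. At a MAX node, choose child $i$ with probability $p_i=m_i/m$, where $m_i$ is its mass. Use the coupling $\Gamma_i$ in that child. In each other child $j$, draw one input from $\nu_j^0$ and use it in both $x$ and $y$.

The $y$-marginal is the product of the $\nu_j^0$, and $x$ determines $i$. Therefore
$$\frac{\Gamma(x,y)}{\sqrt{\nu^1(x)\nu^0(y)}}=\sqrt{p_i}\cdot\frac1{\gamma_\ell\sqrt{m_i}}=\frac1{\gamma_\ell\sqrt m}.$$
The MIN case is dual. ∎

Given an assignment $z$ of bits to blocks, draw the contents of each block $u$ independently from its distribution $\nu^{z_u}$.

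### B.2 Probing a Run

Fix a $q$-coherent win–loss algorithm of cost $T$. Assume that every run makes a query, and abort after $100T$ runs. The error remains below $0.35$, and the number of runs is now bounded.

Turn each run into a *step* as follows. Draw $t$ uniformly from $\{1,\ldots,q\}$. If the run has a $t$-th query, execute an independent copy up to just before that query and measure its index register. The result is the *probe*. Then execute the original run.

The algorithm ignores the probes and is not charged for them. Let $P_z$ be the law of the transcript, including probes and random coins. Let $P_z^\tau$ be its law through step $\tau$, where $\tau$ is a stopping time. A run with $n$ queries produces a probe with probability $n/q$, so
$$q\,\mathbb E_z[\text{number of probes}]\le T.\tag{4}$$

Write $F(P,P')=\sum\sqrt{PP'}$ for the Bhattacharyya coefficient.

**Lemma 4.** Suppose $z$ and $z'$ differ only at block $u$. Let $K$ count the probes in $u$ through a stopping time $\tau$. Then
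$$1-F(P_z^\tau,P_{z'}^\tau)\le\frac{4q}{c_u}\sqrt{\mathbb E_zK\;\mathbb E_{z'}K}.$$

*Proof.* First take fixed inputs $x,y$ that differ at one leaf $\ell$, and consider one run. Let $w_t(x)$ be the probability of index $\ell$ before query $t$, and put $w(x)=\sum_tw_t(x)$.

Query $t$ changes the inner product of the two states by at most $2\gamma_\ell\sqrt{w_t(x)w_t(y)}$. Thus, at every point of the run,
$$1-|\langle\psi_x,\psi_y\rangle|\le2\gamma_\ell\sqrt{w(x)w(y)}.$$
Replacing the queries one at a time also gives
$$\|\psi_x-\psi_y\|\le2\gamma_\ell\sum_t\sqrt{w_t(x)}\le2\gamma_\ell\sqrt{q\,w(x)},$$
and the same holds with $y$. Hence $1-|\langle\psi_x,\psi_y\rangle|\le2q\gamma_\ell^2\sqrt{w(x)w(y)}$ as well.

Measuring two states gives distributions whose coefficient $F$ is at least $|\langle\psi_x,\psi_y\rangle|$. A step consists of two independent executions, so its outcome distributions satisfy
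$$1-F\le4\gamma_\ell\min\{1,q\gamma_\ell\}\sqrt{w(x)w(y)}.\tag{5}$$

By telescoping, $1-F(P_x^\tau,P_y^\tau)$ is a sum over the histories $h$ after which another step is taken. Each term is $\sqrt{P_x(h)P_y(h)}$ times the value of $1-F$ for that step. The step probes $\ell$ with probability $w(x)/q$. Let $K_\ell$ count the probes of $\ell$ through $\tau$. Then (5) and Cauchy–Schwarz give
$$1-F(P_x^\tau,P_y^\tau)\le4q\gamma_\ell\min\{1,q\gamma_\ell\}\sqrt{\mathbb E_xK_\ell\;\mathbb E_yK_\ell}.\tag{6}$$

This is the required bound when $u$ is a leaf. For a larger block, drop the minimum and average (6) over the coupling of Lemma 3. The coefficient $F$ is jointly concave, and either of $(x,\ell)$ and $(y,\ell)$ determines the pair. Cauchy–Schwarz therefore bounds the average by
$$\frac{4q}{\sqrt{m(u)}}\Big(\sum_{x,\ell}\nu^1(x)\,\mathbb E_xK_\ell\Big)^{1/2}\Big(\sum_{y,\ell}\nu^0(y)\,\mathbb E_yK_\ell\Big)^{1/2}.$$
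Finally, average over the contents of the other blocks, again using concavity and Cauchy–Schwarz. ∎

Take the whole tree as one block and let $\tau$ be the end of the algorithm. Correctness forces $F\le2\sqrt{0.35\cdot0.65}<1$. Lemma 4 and (4) then recover the unrestricted bound
$$Q_q=\Omega(\sqrt H)\quad\text{for every }q.\tag{7}$$

### B.3 An Approximate Decision Tree

Fix $\kappa\in(0,1/12]$, and set
$$D=16/\kappa^2,\qquad \beta=1-6\kappa.$$
From now on, assume that **every block has price at least $Dq$**.

Using an independent coin, declare each probe in block $u$ a *hit* with probability $Dq/c_u$. These coins do not affect Lemma 4. Each step hits at most one block. By (4),
$$\sum_uc_u\,P_z(u\text{ is hit})\le DT.\tag{8}$$

A decision tree learns nothing about a variable before reading it. Hits have almost the same property. Write $z^u$ for $z$ with bit $u$ flipped.

**Lemma 5.** Let $\tau$ be a stopping time no later than the first hit on $u$. For every event $E$ determined by the transcript through $\tau$,
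$$\Big|\sqrt{P_z(E)}-\sqrt{P_{z^u}(E)}\Big|\le\kappa\sqrt{P_z(u\text{ is hit by }\tau)}.$$

*Proof.* Let $a^2$ and $a'^2$ be the probabilities that $u$ is hit by $\tau$ under $z$ and $z^u$. There is at most one such hit, so $\mathbb E_zK=c_ua^2/(Dq)$, and similarly for $z^u$.

Let $h=\big\|\sqrt{P_z^\tau}-\sqrt{P_{z^u}^\tau}\big\|_2$. Lemma 4 gives
$$h^2=2(1-F)\le\kappa^2aa'/2.$$
For every event, the square roots of its two probabilities differ by at most $h$. In particular, $a'\le a+h$. If $a'>2a$, then $h>a'/2$ and $h^2\le\kappa^2a'^2/4$, a contradiction. Thus $a'\le2a$ and $h\le\kappa a$. ∎

As a first consequence,
$$P_z(u\text{ is hit})\ge1/10\quad\text{whenever flipping }u\text{ changes the root bit.}\tag{9}$$
Indeed, suppose this probability is below $1/10$. The event that the algorithm ends without hitting $u$ and returns the root bit of $z$ has probability at least $0.55$ under $z$. It has probability at most $0.35$ under $z^u$. This contradicts Lemma 5.

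The next lemma says that the algorithm cannot tell which of two blocks to examine first.

**Lemma 6.** Fix distinct blocks $u,u'$ and a stopping time $\tau$. Let $E$ be the event that $u$ is hit by $\tau$ and before any hit on $u'$. Define $E'$ symmetrically. Then
$$P_{z^u}(E')+P_{z^{u'}}(E)\ge\beta\max\big\{P_{z^u}(u\text{ is hit by }\tau),\ P_{z^{u'}}(u'\text{ is hit by }\tau)\big\}.$$
The inequality also holds with $z$ in place of both flipped assignments.

*Proof.* Put $s=P_z(E)+P_z(E')$. Apply Lemma 5, stopping at $\tau$ or at the first hit on either block, whichever comes first. It gives
$$P_{z^u}(E')\ge P_z(E')-2\kappa s,\qquad P_{z^u}(E\cup E')\le(1+\kappa)^2s,$$
and the symmetric inequalities for $z^{u'}$.

The left side of the claim is thus at least $(1-4\kappa)s$, and the maximum is at most $(1+\kappa)^2s$. Now use $(1-4\kappa)/(1+\kappa)^2\ge1-6\kappa$. Without flips, the left side equals $s$ and the claim is immediate. ∎

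### B.4 Two Pruning Recursions

For a block, set $C_0(u)=C_1(u)=S(u)=c_u$. For a MAX node $v$ with children $w_i$, define
$$C_0(v)=\sum_iC_0(w_i),\qquad C_1(v)=\min_i\Big\{C_1(w_i)+\frac\beta2\sum_{j\ne i}C_0(w_j)\Big\}.\tag{10}$$
At a MIN node, exchange the subscripts 0 and 1. At either type of node, write $S_i=S(w_i)$ and $\Sigma=\sum_iS_i$, and define
$$S(v)=\frac\beta2\Big(\Sigma+\frac1\Sigma\sum_iS_i^2\Big).\tag{11}$$

The first recursion is sharp on complete trees. The second is easier to control on irregular ones.

**Proposition 1.** For every skeleton with all prices at least $Dq$, the root satisfies
$$Q_q\ge\frac{\max\{C_0,C_1,S\}}{10D}.$$

*Proof.* A *starred configuration* of $v$ assigns bits to all blocks below $v$ except one, called the star. It has the property that the bit of $v$ equals the bit placed at the star.

We construct random starred configurations recursively. A block is its own star. At an internal node, draw independent starred configurations for all children. Select child $i$ with probability $p_i$ and retain its star. Give every other child's star the passing bit.

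By duality, it suffices to treat MAX nodes. For fixed child configurations, write $\star_i$ for the star of child $i$. Let $e_0$ be the assignment with all these stars equal to 0, and let $e_i$ be the assignment with only $\star_i$ equal to 1.

**The recursion for $C$.** Use $p_i=C_0(w_i)/C_0(v)$. We claim that, for any fixed block bits outside $v$ and either bit $a$ at the star,
$$\mathbb E\sum_{u\text{ below }v}c_uP(u\text{ is hit})\ \ge\ C_a(v)\,\mathbb E\,P(\text{the star is hit}).\tag{12}$$
Here $\mathbb E$ averages over the starred configuration. The claim is an equality for a block.

For the induction, apply (12) to each child, conditioning on the other children's configurations. If $a=0$, the left side is at least
$$\mathbb E\sum_iC_0(w_i)P_{e_0}(\star_i\text{ is hit})=C_0(v)\,\mathbb E\sum_ip_iP_{e_0}(\star_i\text{ is hit}),$$
as required.

If $a=1$, put $r_{ij}=P_{e_i}(\star_j\text{ is hit})$. The left side is at least
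$$\mathbb E\Big[\sum_ip_iC_1(w_i)r_{ii}+C_0(v)\sum_{i<j}p_ip_j(r_{ij}+r_{ji})\Big].$$
Lemma 6 gives $r_{ij}+r_{ji}\ge\frac\beta2(r_{ii}+r_{jj})$. The expression is therefore at least
$$\mathbb E\sum_ip_ir_{ii}\Big[C_1(w_i)+\frac\beta2\sum_{j\ne i}C_0(w_j)\Big]\ge C_1(v)\,\mathbb E\sum_ip_ir_{ii}.$$
This proves (12).

**The recursion for $S$.** Now use $p_i=S_i/\Sigma$, and let $\tau_\star$ be the time of the first hit on the star. We claim that, for any outside bits, either bit at the star, and any stopping time $\tau$ chosen independently of the configuration of $v$,
$$\mathbb E\sum_{u\text{ below }v}c_uP(u\text{ is hit by }\tau\wedge\tau_\star)\ \ge\ S(v)\,\mathbb E\,P(\text{the star is hit by }\tau).\tag{13}$$
Again this is an equality for a block.

When child $i$ is selected, the assignment is $e_0$ or $e_i$, according to the star's bit. Let $r_i$ be the probability under that assignment that $\star_i$ is hit by $\tau$. Condition on the other children's configurations, and apply the induction hypothesis to child $i$ with $\tau$, and to each child $j\ne i$ with $\tau\wedge\tau_{\star_i}$. Pair the cross terms using Lemma 6. The left side of (13) is then at least
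$$\frac\beta\Sigma\,\mathbb E\Big[\sum_iS_i^2r_i+\sum_{i<j}S_iS_j\max\{r_i,r_j\}\Big].$$
Twice the bracket equals
$$\Sigma\sum_iS_ir_i+\sum_iS_i^2r_i+\sum_{i<j}S_iS_j|r_i-r_j|.$$
Moreover,
$$\frac{\sum_jS_j^2}{\Sigma}\sum_iS_ir_i-\sum_iS_i^2r_i=\frac1\Sigma\sum_{i<j}S_iS_j(S_j-S_i)(r_i-r_j)\le\sum_{i<j}S_iS_j|r_i-r_j|.$$
Combining these displays bounds the left side below by $S(v)\,\mathbb E\sum_ip_ir_i$, which proves (13).

At the root, the star is hit with probability at least $1/10$ by (9). Combining (12) and (13) with (8) proves the proposition. ∎

### B.5 Lower Bounds in Theorem 1

Take $\kappa=1/(12d)$, so that $D=\Theta(d^2)$ and $\beta^d\ge1/2$. The values in (10) are then at least half of their values for $\beta=1$. On complete alternating levels with $\beta=1$, recursion (10) is exactly (3).

Consider the win–loss problem with common margin $\gamma$, and put $n_0=(Dq\gamma)^2$.

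*Case 1: $(q\gamma)^2\le1/D$.* Use single leaves as blocks. Their price is $1/(q\gamma^2)\ge Dq$. Proposition 1 gives $Q_q=\Omega(\Psi(\gamma)/D)$.

*Case 2: $(q\gamma)^2>1/D$ and $n_0\le L$.* Choose $j$ with $b^j<n_0\le b^{j+1}$, and set $g=\lceil n_0/b^j\rceil$. At each node of height $j+1$, form $\lfloor b/g\rfloor$ blocks of $g$ children and delete the remaining children. Each block has between $n_0$ and $2n_0$ leaves, so its price is at least $Dq$.

Both values in (10) at such a node are $\Omega(Dq\,b/g)$. Proposition 1 and (3) give
$$Q_q=\Omega\big(q(b/g)\lambda^{d-j-1}\big)=\Omega\big(q(L/n_0)^\omega\big).$$
If $q\gamma\ge1$, the last expression is $\Omega(\Psi(\gamma)D^{-2\omega})$. If $q\gamma<1$, it is
$$\Omega\big(\Psi(\gamma)(q\gamma)^{2-2\omega}D^{-2\omega}\big)=\Omega\big(\Psi(\gamma)D^{-1-\omega}\big).$$
Both are $\Omega(\Psi(\gamma)/D^2)$.

*Case 3: $n_0>L$.* Here
$$\Psi(\gamma)\le\frac L{q\gamma^2}+\frac{\sqrt L}\gamma\le(D+1)\frac{\sqrt L}\gamma,$$
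so (7) suffices.

These cases prove the win–loss bound. For move identification, take $\gamma=2\epsilon$. The two hard leaf means are then more than $\epsilon$ from $1/2$.

Replace all leaves under the first root move by leaves of mean $1/2$. That move is $\epsilon$-optimal exactly when all other root moves have bit 0, and in that case it is the only $\epsilon$-optimal move. One execution of a move-identification algorithm therefore computes the OR of the other moves. A second execution, with a different move replaced, determines the root bit. The total error is at most $2\delta\le1/3$. Finally, $\Psi(2\epsilon)\ge\Psi(\epsilon)/4$. ∎

### B.6 Proof of Theorem 2

The claim for $q\ge18\sqrt H$ follows from Lemma 1 and (7).

For the lower bound, set $J=10^7$. Choose absolute constants $\kappa\in(0,1/12]$ and $c'\in(0,1]$ such that
$$\beta^{2J}\ge0.95,\qquad J^{c'}\le1.05.$$
Put $M=(Dq)^2$. We prove, by induction on the number of leaves, that every tree of mass $m\ge M$ has a skeleton with all prices at least $\sqrt M$ and
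$$S^2\ge m\left(\frac m{JM}\right)^{c'}.\tag{14}$$

If $m\le JM$, use one block. If $m>JM$ and some leaf has mass at least $m/2$, keep only that leaf. Its price is at least $m/(2q)$, which proves (14).

Otherwise, regroup the tree into a binary tree and follow a heavier child from the root down to a leaf. The subtrees hanging off this path, together with its final leaf, are the *pieces*. Each piece has mass at most $m/2$. Call a piece *large* if its mass is at least $m/J$, and *small* otherwise.

Put $\varphi=(m/(J^2M))^{c'}$. By induction, a tree with fewer leaves and mass $m'\ge m/J$ has a skeleton with $S^2\ge m'\varphi$. It suffices to construct a skeleton with $S^2\ge1.05\,m\varphi$.

*Case 1: the small pieces have total mass at least $m/100$.* Those attached to one gate type have total mass at least $m/200$. Delete all other pieces. The retained pieces are now joined by a single gate.

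Group them into $k\ge J/400-1$ groups, each of mass between $m/J$ and $2m/J$, and delete any remainder. Apply the induction hypothesis to each group. Since $\beta\ge1/2$, equation (11) gives
$$S^2\ge\frac{k^2m\varphi}{16J}\ge2m\varphi.$$

*Case 2: the large pieces have total mass at least $0.99m$.* Delete the small pieces. What remains is a chain of binary gates over at most $J$ pieces, with masses $m_1,\ldots,m_r$ from top to bottom. Apply the induction hypothesis to each piece.

For a gate whose children have values $S_1$ and $S_2$, equation (11) gives
$$\frac{S^2}{\beta^2}=S_1^2+S_2^2+\frac{S_1^2S_2^2}{(S_1+S_2)^2}\ge S_1^2+S_2^2+\frac14\min\{S_1^2,S_2^2\}.$$
Iterating along the chain yields
$$S^2\ge\beta^{2J}\varphi\Big[\sum_im_i+\frac14\sum_i\min\Big\{m_i,\sum_{j>i}m_j\Big\}\Big].$$
Let $i^*$ be the first index with $m_{i^*}>\sum_{j>i^*}m_j$. The terms with $i\le i^*$ in the sum of minima already total $\sum_im_i-m_{i^*}\ge0.49m$. Hence
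$$S^2\ge0.95\,(0.99+0.1225)\,m\varphi>1.05\,m\varphi.$$

This proves (14). If $H\ge M$, Proposition 1 now gives $Q_q=\Omega\big(\sqrt H(H/q^2)^{c'/2}\big)$. If $q^2\le H<M$, the ratio $H/q^2$ is bounded by a constant, and (7) gives the same conclusion. ∎

### B.7 Proof of Theorem 3

For a parameter $M<H$, call a node *heavy* if its mass exceeds $M$. At each heavy internal node, greedily combine the non-heavy children into full groups of mass in $(M,2M]$. At most one leftover group remains there, and its mass is at most $M$.

**Upper bound.** Take $M=q^2/(2\cdot18^2)$. There are at most $H/M$ full groups and at most $dH/M$ leftover groups. Each can be tested in runs of at most $q$ queries by Lemma 1. A heavy leaf of mass $m$ costs $O((m/q)\log(2H))$ by Lemma 2. Test all groups and heavy leaves with error $1/(3L)$ each, and evaluate the remaining tree classically. The total cost is $O((dH/q)\log(2H))$.

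**Lower bound.** Take $\kappa=1/(12d)$ and $M=(Dq)^2$. If $H\le M$, then $\sqrt H\ge H/(Dq)$ and (7) suffices.

Otherwise, use the full groups and the heavy leaves as blocks, and delete the leftovers. Every heavy internal node lies above a block, and each block has at most $d$ ancestors. The leftovers therefore have at most $d$ times the total mass of the blocks. Thus the blocks have total mass at least $H/(d+1)$.

Each block has price at least $Dq$ and at least $m(u)/(\sqrt2Dq)$. Equation (10) implies
$$\min\{C_0(v),C_1(v)\}\ge\frac\beta2\sum_i\min\{C_0(w_i),C_1(w_i)\}.$$
At the root, both values are therefore at least $2^{-d-1}\sum_uc_u$. Proposition 1 gives
$$Q_q=\Omega\left(\frac{H}{2^d\,d\,D^2q}\right)=\Omega\left(\frac H{2^dd^5q}\right).\qquad∎$$
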